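# Complete neighborhood selection of a Gaussian Markov field from one sample, without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Markov random field with translation-invariant interactions is observed once, on a cube of $\mathbb Z^d$ with about $N$ sites. Its neighborhood is an unknown, arbitrary set of $s$ lags of length at most $R$, and $N$ exceeds a constant times $R^d\log R$. We give a closed-form estimator whose error on all the partial correlations simultaneously is of order $\sqrt{\rho\log(R)/N}$, where $\rho\le s+1$ is the norm of the normalized precision operator. The bound does not involve the largest eigenvalue of the covariance, and it holds for intrinsic fields and for all boundary values. A data-driven threshold then selects, in polynomial time, a neighborhood that with high probability contains no false lag and every lag whose partial correlation exceeds this order. It also yields an oracle inequality in Frobenius loss over all subsets of lags. These rates are minimax for sparse neighborhoods, including the factor $\rho$; for the Frobenius loss we prove this when $N\gtrsim s^2\log R$. A variant treats a latent field observed in white noise, when the noise variance and an upper bound on the precision operator are known.

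**Keywords:** Gaussian Markov random field, neighborhood selection, intrinsic autoregression, Stein's identity, random Toeplitz matrix, minimax rate.

## 1 Introduction

One realization of a field $X$ is recorded on the cube $\Lambda=\{1,\dots,p\}^d$. We suppose that $X$ is a Gaussian Markov random field (GMRF) with translation-invariant interactions. Away from the border of $\Lambda$,

$$\mathbb E[X_t\mid X_u,\ u\ne t]=\sum_{k\neq0}\theta_kX_{t+k},\qquad \operatorname{var}(X_t\mid X_u,\ u\neq t)=\sigma^2. \tag{1}$$

The coefficient $\theta_k$ is the partial correlation at lag $k$, and the support $m(\theta)$ of $\theta$ is the neighborhood. We want to find this set, knowing only that it lies in a large box. Its shape is unrestricted, since textures and seasonal effects produce a few long lags.

The classical results on this question are asymptotic. Guyon and Yao [9] give conditions under which a penalized contrast finds the true model, and Csiszár and Talata [7] treat fields on a finite alphabet. For time series, Berk [2] and Bhansali [5] fit autoregressions of order $o(N^{1/3})$ to $N$ observations, with a spectral density bounded away from zero and infinity.

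A nonasymptotic theory is due to Verzelen [25]. He penalizes the conditional least-squares (CLS) criterion, a form of Besag's pseudolikelihood [3], and obtains an oracle inequality. The lattice is a torus, the neighborhoods are nested discs, and the penalty is proportional to the largest eigenvalue $\varphi_{\max}(\Sigma)$ of the covariance. In [26], which is our starting point, he calibrates the penalty from the data and adapts the method to non-toroidal windows. No risk bound is proved there for windows, and latent fields are left as a direction of research. The factor $\varphi_{\max}(\Sigma)$ matters in practice. Fitted GMRFs often lie close to the boundary of the parameter space, where this factor blows up, and the intrinsic models of Besag and Kooperberg [4] lie on that boundary.

The same difficulty is familiar for Gaussian graphical models with independent replicates. The guarantees for $\ell_1$ methods use eigenvalue or incoherence conditions [15, 18]. Misra, Vuffray and Lokhov [16] remove these conditions, at a computational cost exponential in the degree. Kelner, Koehler, Meka and Moitra [13] obtain polynomial time for attractive and walk-summable models. Two recent works dispense with mixing assumptions when a trajectory of the Glauber dynamics is observed [20, 23]. None of these results applies to a single realization. For a single trajectory of a linear system, mixing can be avoided by martingale arguments [21], but the regression (1) has no causal order and its residuals are correlated. Single-sample bounds are known for Ising models [8], whose variables are bounded.

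We solve the problem for all translation-invariant GMRFs. Let $R$ bound the length of the lags, and suppose that the number $N$ of usable sites is larger than a constant times $R^d\log R$. The number of candidate lags may thus be of order $N/\log N$. Our contributions are the following.

- We introduce an explicit correction of the CLS estimator. Its maximal error over all lags is of order $\sqrt{\rho\log(R)/N}$, where $\rho\le1+\operatorname{Card}m(\theta)$. No lower bound on the spectrum of the precision is needed, and the boundary values are arbitrary.
- A data-driven threshold selects among all subsets of lags in $O(N^3)$ operations. It recovers a neighborhood of $s$ lags with partial correlations at least $\kappa$ in absolute value when $N\gtrsim(R^d+s/\kappa^2)\log R$. It also satisfies an oracle inequality in Frobenius loss.
- We prove matching lower bounds for sparse neighborhoods. Thus $\varphi_{\max}(\Sigma)$ plays no role in the minimax rate, whereas $\rho$ does.
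- We extend the method to latent GMRFs, given the noise variance and an upper bound on the precision operator.

The estimator comes from Stein's identity [22], in the spirit of Haff's identity for Wishart matrices [10] and of score matching [11]. We control its deviations by a change of variables in the Gaussian integral, as in Ramer [17]. This gives an exponential counterpart of the second-order Stein formula of Bellec and Zhang [1]. The other ingredient is a lower bound on the singular values of a noisy multilevel Toeplitz matrix that is uniform in its mean. Bounds of this kind are known for matrices with independent entries [19]. Ours rests on the commutativity of convolution, which is also central to the adaptive filters of Juditsky and Nemirovski [12].

Section 2 describes the model and the procedure. Upper bounds are stated in Section 3 and lower bounds in Section 4. Section 5 deals with latent fields, Section 6 discusses what remains open, and Section 7 contains the proofs.

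We use the following notation. We set $B_r=\{k\in\mathbb Z^d:\|k\|_\infty\le r\}$ and $\Lambda_r=\{t:t+B_r\subset\Lambda\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $A^*$ is the transpose. The canonical basis is $(e_k)$. We write $\mathcal Fv(\omega)=\sum_kv_ke^{ik\cdot\omega}$. Integrals and convolutions of periodic functions are taken against the uniform probability on $[-\pi,\pi]^d$. The letter $L$ denotes a positive constant that depends only on $d$ and may change at each occurrence. Numbered constants are fixed, and further dependencies are written as in $L(\varepsilon)$.

## 2 Neighborhood selection on a window

### 2.1 GMRFs on a window

Fix integers $d\ge1$, $R\ge1$ and $p>4R$. Let $\mathcal Q_R$ be the set of nonzero even functions $q:\mathbb Z^d\to\mathbb R$ that are supported in $B_R$ and whose symbol $g:=\mathcal Fq$ is nonnegative. The symbol is allowed to vanish. We have $|q_k|\le q_0=\int g$, and we put

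$$\sigma^2=1/q_0,\qquad \theta_0=0,\qquad\theta_k=-q_k/q_0\quad(k\ne0),\qquad \rho=\max g/q_0 .$$

With $s=\operatorname{Card}m(\theta)$, it follows that

$$1\le\rho\le1+\|\theta\|_1\le1+s. \tag{2}$$

For a finite set $V$, let $Q_V=(q_{t-u})_{t,u\in V}$. This matrix is positive definite, because $g>0$ almost everywhere, and $\|Q_V\|\le\rho q_0$.

**Definition 2.1.** A random vector $X\in\mathbb R^\Lambda$ is a *GMRF with kernel* $q\in\mathcal Q_R$ if, given its coordinates outside $\Lambda_R$, its coordinates in $\Lambda_R$ have a density proportional to $\exp(-x^*Q_\Lambda x/2)$.

The same property then holds for every subset of $\Lambda_R$. In particular, (1) holds for $t\in\Lambda_R$. Nothing is assumed about the coordinates outside $\Lambda_R$, which we call the boundary values. The definition covers the stationary field on $\mathbb Z^d$ with spectral density $1/g$ whenever $1/g$ is integrable. It also covers the toroidal field when $g>0$, and intrinsic autoregressions with arbitrary boundary values.

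### 2.2 Description of the procedure

We regress on a box twice as wide as the range. Put

$$N=\operatorname{Card}\Lambda_{2R}=(p-4R)^d,\qquad D=\operatorname{Card}B_{2R}=(4R+1)^d .$$

For $x\in\mathbb R^\Lambda$, let $H=H(x)$ be the $N\times D$ matrix with entries $H[t,k]=x_{t+k}$, for $t\in\Lambda_{2R}$ and $k\in B_{2R}$. When $H$ has rank $D$, define

$$K=(H^*H)^{-1},\qquad A=HK,\qquad P=HKH^*.$$

On $\Lambda_{2R}$, the gradient of the energy $x^*Q_\Lambda x/2$ is $Hq$. Its inner product with the column $Ae_k$ is *exactly* $q_k$, whatever the value of $x$. Stein's identity therefore suggests estimating $q_k$ by the divergence of $x\mapsto A(x)e_k$. Accordingly, we define

$$T[k,l]=\sum_{t\in\Lambda_{2R}}\frac{\partial A[t,k]}{\partial x_{t+l}},\qquad k,l\in B_{2R}. \tag{3}$$

Only the column $l=0$ is needed before Section 5. Given a level $\alpha\in(0,1)$, we write $\ell=\log(D/\alpha)$.

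**Algorithm 2.1** (Complete neighborhood selection).

1. At $x=X$, compute $\widehat q_k=T[k,0]$ for $k\in B_R$, and $\widehat\rho=N\|K\|/\widehat q_0$.
2. Set $\widehat\theta_k=-(\widehat q_k+\widehat q_{-k})/(2\widehat q_0)$ for $k\in B_R\setminus\{0\}$, and $\widehat\theta_k=0$ otherwise.
3. Compute the threshold $\widehat t=2L_1^{3/2}\sqrt{\widehat\rho\,\ell/N}$, where $L_1$ is the constant of Theorem 3.1.
4. Return $\widehat m=\{k:|\widehat\theta_k|>\widehat t\,\}$ and $\widetilde\theta_k=\widehat\theta_k\mathbf 1_{k\in\widehat m}$.

If $H$ has rank less than $D$, or if $\widehat q_0\le0$, the algorithm returns the empty neighborhood. It requires no knowledge of $s$, $\rho$ or $\sigma^2$.

### 2.3 Computational aspects

**Lemma 2.2.** *With the convention that entries indexed by a site outside $\Lambda_{2R}$ are zero,*

$$T[k,l]=NK[l,k]-\sum_{j\in B_{2R}}\sum_{t\in\Lambda_{2R}}\Big(P[t,t+l-j]\,K[j,k]+A[t,j]\,A[t+l-j,k]\Big).$$

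*The matrix $T$ can be computed in $O(ND^2)$ arithmetic operations.*

The leading term $NK[0,k]$ is the estimate of $q_k$ given by the unconstrained least-squares regression of $X_t$ on its neighbors. The double sum is our correction. The cost does not depend on $s$, and it is $O(N^3)$ when $D\le N$.

## 3 Theoretical results

Our only assumption compares the size of the window with the number of candidate lags:

$$N\ge L_0\,D\,\ell. \tag{H}$$

For fixed $\alpha$ and large $p$, it allows $R$ to be of order $p/(\log p)^{1/d}$. In the absence of prior information, one may take the largest $R$ that satisfies (H).

**Theorem 3.1.** *There are constants $L_0$ and $L_1$, depending only on $d$, with the following property. Assume (H), let $q\in\mathcal Q_R$, and let $X$ be any GMRF with kernel $q$. With probability at least $1-\alpha$, the matrix $H$ has rank $D$, $\widehat q_0$ is positive, and*

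$$\max_{k\in B_R}\frac{|\widehat q_k-q_k|}{q_0}\le L_1\sqrt{\frac{\rho\ell}{N}},\qquad \|\widehat\theta-\theta\|_\infty\le L_1\sqrt{\frac{\rho\ell}{N}},\qquad \frac{\rho}{L_1}\le\widehat\rho\le L_1\rho .$$

No sparsity is assumed. Up to the factor $\sqrt\ell$, each coefficient is estimated at the parametric rate, although nearly $N$ coefficients are fitted.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, put $\kappa_N=3L_1^2\sqrt{\rho\ell/N}$. With probability at least $1-\alpha$, we have $\|\widehat\theta-\theta\|_\infty\le\widehat t/2$,*

$$\{k:|\theta_k|>\kappa_N\}\subset\widehat m\subset m(\theta), \tag{4}$$

*and*

$$\|\widetilde\theta-\theta\|^2\le\min_{m\subset B_R}\Big[\sum_{k\notin m}\theta_k^2+9L_1^4\,\frac{\rho\,\ell\operatorname{Card}(m)}{N}\Big]. \tag{5}$$

*In particular, suppose that $\theta$ has at most $s\geq1$ nonzero entries, all at least $\kappa$ in absolute value. Then $\mathbb P(\widehat m=m(\theta))\ge1-\alpha$ as soon as*

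$$N\ge L\Big(R^d+\frac{s}{\kappa^2}\Big)\ell. \tag{6}$$

We comment on three points.

- The first assertion provides simultaneous confidence intervals for the partial correlations. They are valid on the whole cone $\mathcal Q_R$, including its boundary.
- The loss in (5) is the Frobenius loss of [25]. The minimum runs over all subsets of lags and the leading constant is one. Projecting $\widetilde\theta$ onto the closed convex set of valid parameters does not increase this loss.
- For a stationary field with $g>0$, the prediction loss of [26] is at most $\max(1/g)\,\|\widetilde\theta-\theta\|^2$. Hence (5) also bounds that loss on a window. This particular consequence does involve the top of the spectrum.

The proofs rely on a statement about random matrices, which may have other uses. For a cube $I\subset\mathbb Z^d$, an integer $r\ge1$ and $x\in\mathbb R^{I+B_r}$, write $H_{I,r}(x)=(x_{t+k})_{t\in I,\,k\in B_r}$.

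**Proposition 3.3.** *Let $\varepsilon\in(0,1)$. There is a constant $L(\varepsilon)$ such that the following holds when $I$ has side at least $L(\varepsilon)r$. If $Z$ has independent standard Gaussian coordinates, then for every deterministic $x$, with probability at least $1-(2r+1)^d\exp\{-\operatorname{Card}(I)/(L(\varepsilon)r^d)\}$,*

$$\|H_{I,r}(x+Z)v\|^2>(1-\varepsilon)\operatorname{Card}(I)\,\|v\|^2\qquad\text{for all }v\ne0 .$$

The size of $x$ does not appear, not even through a logarithm. This is why our bounds are free of any condition number.

## 4 Minimax lower bounds

Let $\mathcal Q(R,s,\bar\rho)$ be the set of $q\in\mathcal Q_R$ such that $g>0$, $\operatorname{Card}m(\theta)\le s$ and $\rho\le\bar\rho$. In this section, $\mathbb P_q$ is the law on $\Lambda$ of the centered stationary Gaussian field with spectral density $1/g$.

**Theorem 4.1.** *There is a constant $L_2$ such that the following holds whenever $L_2\le\bar\rho\le s\le R^d/L_2$.*

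*(a) Let $\kappa^2=L_2^{-1}\min\{1,\ \bar\rho\log(R^d/\bar\rho)/p^d\}$. For every procedure $\check m$, there is $q\in\mathcal Q(R,s,\bar\rho)$ such that*

$$\mathbb P_q\big(\{k:|\theta_k|\ge\kappa\}\subset\check m\subset m(\theta)\big)\le1/2 .$$

*Consequently, every estimator $\check\theta$ satisfies $\mathbb P_q(\|\check\theta-\theta\|_\infty\ge\kappa/2)\ge1/2$ for some $q$ in this class.*

*(b) If $p^d\ge s^2\log(R^d/s)$, then for every estimator $\check\theta$ there is $q\in\mathcal Q(R,s,\bar\rho)$ such that*

$$\mathbb P_q\Big(\|\check\theta-\theta\|^2\ge\frac{\bar\rho\,s\log(R^d/s)}{L_2\,p^d}\Big)\ge\frac12 .$$

Under (H), $N$ is of order $p^d$. Suppose that $\alpha$ is fixed and that $s\le R^{d/2}$, so that all the logarithms are of order $\log R$. Then Theorem 3.1 and (4) are optimal up to constants, and so is (5) under the condition in (b). Algorithm 2.1 attains these rates without knowing $s$ or $\bar\rho$.

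Taking $\bar\rho=s$ shows that a guarantee such as (4), at a small level $\kappa$, requires of order $s\log(R)/\kappa^2$ sites. It also requires $p>R$. Indeed, if $p\le R$, a stationary field with neighborhood $\{\pm(R,0,\dots,0)\}$ restricts to a white noise on $\Lambda$. For this guarantee, the window size (6) is therefore optimal, except possibly for the logarithm that multiplies $R^d$.

## 5 Extension to latent fields

Suppose now that we observe $Y=X+\tau Z$ on $\Lambda$, where $Z$ is a standard Gaussian white noise independent of $X$. In general, $Y$ is not Markov for any bounded neighborhood. However, Stein's identity still gives equations that are linear in $q$. If $T$ is computed at $x=Y$, then $q$ is close to $T(e_0+\tau^2q)$.

We solve these equations by a linear program modeled on the Dantzig selector [6]:

$$\widetilde q\in\arg\min\big\{\|u\|_1:\ u\in\mathbb R^{B_{2R}},\ \|(\mathrm{Id}-\tau^2T)u-Te_0\|_\infty\le\eta\big\}. \tag{7}$$

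**Theorem 5.1.** *Let $\tau\ge0$ and $\Gamma>0$ be known, and put $\nu=\tau^2\Gamma$. There are constants $L_0(\nu)$ and $L_1(\nu)$ with the following property. Assume that $N\ge L_0(\nu)D\ell$ and take $\eta=L_1(\nu)\Gamma\sqrt{\ell/N}$. Let $X$ be any GMRF whose kernel $q\in\mathcal Q_R$ satisfies $\max g\le\Gamma$ and $\operatorname{Card}m(\theta)\le s$. With probability at least $1-\alpha$, the program (7) is well defined and feasible, and*

$$\|\widetilde q-q\|^2\le L(\nu)\,\Gamma^2\,\frac{(s+1)\ell}{N}.$$

The symbol may again vanish. If all nonzero entries of $q$ are at least $\kappa\Gamma$ in absolute value, thresholding $\widetilde q$ at $\kappa\Gamma/2$ recovers the support of $q$ once $N\ge L(\nu)(R^d+(s+1)/\kappa^2)\ell$. We do not claim that this condition is optimal.

## 6 Discussion

Under (H), the neighborhood of any translation-invariant GMRF can be selected among all subsets of lags, from one observation of a window and in polynomial time. For sparse neighborhoods the rate is optimal. Neither the border of the window nor the proximity of an intrinsic model affects it.

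Several questions remain. Unlike [25, 26], we assume that the field is Markov, although its range may be nearly as large as the window. Our uniform bounds concern the partial correlations and not the prediction loss. We do not know whether the logarithm in (H) can be removed, and we have not treated an unknown noise variance. The constants have not been optimized, and we report no numerical study. Finally, translation invariance is essential to our arguments. They do not settle whether a general sparse Gaussian graphical model can be learned in polynomial time from few replicates without a condition number.

## 7 Proofs

Consider a cube $I$, a radius $r$, and $H(x)=H_{I,r}(x)$. For $v\in\mathbb R^{B_r}$ and $y\in\mathbb R^I$, define the matrices $S(v)$ and $S'(y)$ by $S(v)x=H(x)v$ and $S'(y)x=H(x)^*y$. Counting entries gives

$$\|S(v)\|_F^2=\operatorname{Card}(I)\|v\|^2,\quad\|S'(y)\|_F^2=\operatorname{Card}(B_r)\|y\|^2,\quad\|H(x)\|_F^2\le\operatorname{Card}(B_r)\|x\|^2. \tag{8}$$

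Moreover, $\|S(v)\|\le\max|\mathcal Fv|$. Let $\partial I=\{t\in I:t+B_{2r}\not\subset I\}$. If $I$ has side $p'$, then $\operatorname{Card}(\partial I)\le4dr\operatorname{Card}(I)/p'$.

We write $F_n$ for the Fejér kernel, whose Fourier coefficients are $\prod_i(1-|k_i|/n)_+$. It satisfies

$$0\le F_n(\omega)\le\prod_i\min\Big(n,\frac{\pi^2}{n\omega_i^2}\Big),\qquad\int F_n=1,\qquad\int F_n^2\ge(2n/3)^d, \tag{9}$$

and $F_n(\omega)\ge(4n/\pi^2)^d$ when $\|\omega\|_\infty\le\pi/n$.

### 7.1 Proof of Lemma 2.2

Let $H(x)$ and $H(y)$ have rank $D$, and indicate the argument by a subscript. From $H_x^*A_x=\mathrm{Id}$, $P_y=A_yH_y^*$ and $(\mathrm{Id}-P_y)H_y=0$, we get Wedin's identity [27]:

$$A_y-A_x=(\mathrm{Id}-P_y)H(y-x)K_x-A_yH(y-x)^*A_x. \tag{10}$$

The two terms on the right are the images of $A_y-A_x$ under $\mathrm{Id}-P_y$ and $P_y$. Hence the Jacobian matrix of $x\mapsto A(x)u$ is

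$$J_u=(\mathrm{Id}-P)S(Ku)-AS'(Au),\qquad\text{and}\qquad u^*Tv=\operatorname{tr}[J_uS(v)^*]. \tag{11}$$

Taking $u=e_k$ and $v=e_l$ gives the formula.

The matrices $K$ and $A$, and the sums $\sum_tP[t,t+i]$ for $i\in B_{4R}$, cost $O(ND^2)$ operations. The terms quadratic in $A$ add up to $\sum_t\big(\sum_jA[t+j,j]\big)A[t+l,k]$, which has the same total cost. ∎

We record a consequence. Suppose that $D\le N$, and let $O(c_1,c_2)$ be the open set of those $x$ for which $H$ has rank $D$, $\|K\|<c_1$ and $\max_kK[k,k]<c_2$. On this set, $\|A\|^2\le c_1$ and $\|Ke_k\|^2\le\|K\|K[k,k]\le c_1c_2$. By (8), (10) and (11), the vector field $a^k=Ae_k$ satisfies, for all $x,y\in O(c_1,c_2)$,

$$\|a^k\|^2\le c_2,\qquad\|J_{e_k}\|_F^2\le4Nc_1c_2,\qquad\|a^k(y)-a^k(x)\|\le2\sqrt{Dc_1c_2}\,\|y-x\|. \tag{12}$$

Since (10) is an exact identity, the last bound does not require $O(c_1,c_2)$ to be convex.

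### 7.2 Proof of Proposition 3.3

The first lemma says that if a filter nearly annihilates $x$, then the range of $H(x)$ captures little of the filtered noise.

**Lemma 7.1.** *Let $H=H_{I,r}(x)$. Let $C$ be positive semidefinite and such that $\Pi=HCH^*\preceq\mathrm{Id}$. Then, for all $v\in\mathbb R^{B_r}$,*

$$\operatorname{tr}[S(v)^*\Pi S(v)]\le\operatorname{Card}(B_r)\,\|C\|\,\|Hv\|^2+\operatorname{Card}(\partial I)\,\|v\|^2 .$$

*Proof.* Write $C=\sum_lc_lc_l^*$ and extend $y_l=Hc_l$ by zero outside $I$. The trace equals $\sum_l\|v*y_l\|^2$. Reflecting $v$ does not change $|\mathcal Fv|$, so the trace also equals

$$\sum_{u\in\mathbb Z^d}\sum_l\Big(\sum_kv_k\,y_l[u+k]\Big)^2 .$$

Suppose first that $u+B_r\subset I$. The two filters then commute:

$$\sum_kv_k\,y_l[u+k]=\sum_jc_l[j]\,(Hv)[u+j].$$

The sum over $l$ is thus at most $\|C\|\sum_{j\in B_r}(Hv)[u+j]^2$. Summing over such $u$ gives the first term.

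For any other $u$, the set $(u+B_r)\cap I$ is contained in $\partial I$. The sum over $l$ is then $w_u^*\Pi w_u\le\|w_u\|^2$, where $w_u[t]=v_{t-u}\mathbf 1_{t\in\partial I}$. Summing over $u$ gives the second term. ∎

**Lemma 7.2.** *Let $\delta\in(0,1/9)$ and $\lambda=\delta^{-2}$. Suppose that $I$ has $n$ sites, that $\operatorname{Card}(B_r)\le n$ and that $\operatorname{Card}(\partial I)\le n/\lambda$. Put $H=H_{I,r}(x+Z)$, $G=H^*H/n$ and $\overline G=G(\mathrm{Id}+G/\lambda)^{-1}$. Then $\mathbb E\,\overline G\succeq(1-9\delta)\mathrm{Id}$ for every $x$.*

*Proof.* Fix a unit vector $v$. We have $n\overline G=H^*(\mathrm{Id}+HH^*/(\lambda n))^{-1}H$. Hence, for every $y\in\mathbb R^I$,

$$n\,v^*\overline Gv\ge2\langle Hv,y\rangle-\|y\|^2-\frac{\|H^*y\|^2}{\lambda n}.$$

Introduce the deterministic matrices

$$H_0=H(x),\qquad C=(\lambda n\,\mathrm{Id}+H_0^*H_0)^{-1},\qquad\Pi=H_0CH_0^*,\qquad W=\mathrm{Id}-\Pi .$$

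Then $W=(\mathrm{Id}+H_0H_0^*/(\lambda n))^{-1}$. We choose $y=WHv$, so that $\|y\|^2+\|H_0^*y\|^2/(\lambda n)=\langle Hv,y\rangle$. Using $\|H^*y\|^2\le(1+\delta)\|H_0^*y\|^2+(1+\delta^{-1})\|H(Z)^*y\|^2$, we obtain

$$n\,v^*\overline Gv\ge(1-\delta)\langle Hv,y\rangle-\frac{2\delta}{n}\|H(Z)^*y\|^2. \tag{13}$$

*First term.* Put $\gamma=\langle H_0v,WH_0v\rangle/n\ge0$. Then

$$\mathbb E\langle Hv,y\rangle=n\gamma+n-\operatorname{tr}[S(v)^*\Pi S(v)].$$

Let $u=\lambda nCv$. Diagonalizing $H_0^*H_0$ shows that $\|u\|\le1$ and that $n\gamma=\|H_0u\|^2+\lambda n\|v-u\|^2$. We apply (8) to $v-u$ and Lemma 7.1 to $u$. Since $\|C\|\le1/(\lambda n)$,

$$\operatorname{tr}[S(v)^*\Pi S(v)]\le2n\|v-u\|^2+\frac2\lambda\|H_0u\|^2+\frac{2n}\lambda=\frac{2n(1+\gamma)}{\lambda}.$$

Therefore $\mathbb E\langle Hv,y\rangle\ge n(1+\gamma)(1-2\delta^2)$.

*Second term.* We have $H(Z)^*y=H(Z)^*WH_0v+H(Z)^*WH(Z)v$. One part is odd in $Z$ and the other is even, so they are orthogonal in $L^2$.

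The odd part has second moment $\operatorname{Card}(B_r)\|WH_0v\|^2\le n^2\gamma$. The mean of the even part has norm at most $n$, because $0\preceq\mathbb E[H(Z)^*WH(Z)]\preceq n\,\mathrm{Id}$. Its $k$-th coordinate is the quadratic form $Z^*S(e_k)^*WS(v)Z$, whose variance is at most $2\|S(v)\|_F^2=2n$. Altogether,

$$\mathbb E\|H(Z)^*y\|^2\le3n^2(1+\gamma).$$

Inserting both estimates in (13) gives

$$v^*\mathbb E\,\overline G\,v\ge(1+\gamma)\big[(1-\delta)(1-2\delta^2)-6\delta\big]\ge1-9\delta. \qquad∎$$

*Proof of Proposition 3.3.* Take $\delta=\varepsilon/36$ and $\lambda=\delta^{-2}$. Choose an integer $M\ge4d\lambda$, and then $L(\varepsilon)$, both large enough. The cube $I$ then contains cubes $I_1,\dots,I_{n'}$ of side $Mr$ such that the sets $I_i+B_r$ are disjoint and $nn'\ge(1-\varepsilon/4)\operatorname{Card}(I)$, where $n=(Mr)^d$.

Lemma 7.2 applies to each $I_i$. The corresponding matrices $\overline G_i$ are independent, they satisfy $0\preceq\overline G_i\preceq\lambda\,\mathrm{Id}$, and

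$$H_{I,r}(x+Z)^*H_{I,r}(x+Z)\succeq n\sum_i\overline G_i .$$

Let $\varphi_{\min}$ denote the smallest eigenvalue. By Lemma 7.2, $\mu:=\varphi_{\min}(\sum_i\mathbb E\,\overline G_i)\ge(1-\varepsilon/4)n'$. For independent matrices with spectrum in $[0,\lambda]$, the matrix Chernoff inequality [24, Theorem 1.1] gives

$$\mathbb P\Big(\varphi_{\min}\Big(\sum_i\overline G_i\Big)\le(1-\varepsilon/4)\mu\Big)\le\operatorname{Card}(B_r)\exp\Big(-\frac{\varepsilon^2\mu}{32\lambda}\Big).$$

The result follows, since $(1-\varepsilon/4)^3>1-\varepsilon$. ∎

### 7.3 Control of the matrix $K$

Given the boundary values, $X$ contains a white noise of variance $1/(\rho q_0)$. This suffices to bound $\|K\|$, but it loses a factor $\rho$ on the diagonal of $K$. We therefore extract a colored noise adapted to $g$.

**Lemma 7.3.** *For every $q\in\mathcal Q_R$, there is a real even filter $\beta$, supported in $B_R$, whose symbol $\psi=\mathcal F\beta$ is positive and satisfies*

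$$g\psi^2\le1,\qquad\int\psi^{-2}\le Lq_0,\qquad\max\psi^{-2}\le L\rho q_0 .$$

*Proof.* Let $w(\omega)=\prod_i(1+R|\omega_i|)$ on $[-\pi,\pi]^d$, extended periodically. Then $w(\omega+\omega')\le w(\omega)w(\omega')$ and $\int R^dw^{-2}\le L$.

Consider the de la Vallée-Poussin kernel, that is, the tensor product of the one-dimensional kernels $2F_{2R}-F_R$. Convolution with it leaves $g$ unchanged, and by (9) its modulus is at most $LR^dw^{-2}$. Hence the positive even function $\bar g=LR^dw^{-2}*g$ satisfies

$$\bar g\ge g,\qquad\int\bar g\le Lq_0,\qquad\max\bar g\le L\rho q_0,\qquad\bar g(\omega+\omega')\le w(\omega')^2\,\bar g(\omega).$$

Let $\Phi=F_n^2/\int F_n^2$ with $n=\lfloor R/2\rfloor+1$. Its Fourier coefficients are supported in $B_R$, and $c:=\int\Phi w\le L$ by (9). Put $\psi=c^{-1}\Phi*\bar g^{-1/2}$. The last property of $\bar g$, together with Jensen's inequality $\int\Phi/w\ge1/c$, gives

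$$c^{-2}\,\bar g^{-1/2}\le\psi\le\bar g^{-1/2}. \qquad∎$$

**Lemma 7.4.** *There is a constant $L_3$ such that, under (H) with $L_0$ large enough, with probability at least $1-\alpha/2$,*

$$X\in O\Big(\frac{L_3\rho q_0}{N},\frac{L_3q_0}{N}\Big)\qquad\text{and}\qquad\|K\|\ge\frac{\rho q_0}{L_3N}.$$

*Proof.* We condition on the boundary values. The restriction of $X$ to $\Lambda_R$ is then Gaussian with covariance $Q_{\Lambda_R}^{-1}$.

*Upper bounds.* Let $u$ be supported in $\Lambda_{3R}$. Then $y=\beta*\beta*u$ is supported in $\Lambda_R$, and

$$u^*Q_{\Lambda_R}^{-1}u\ge2\langle u,y\rangle-y^*Q_{\Lambda_R}y=\int|\mathcal Fu|^2(2\psi^2-g\psi^4)\ge\int|\mathcal Fu|^2\psi^2 .$$

On $\Lambda_{3R}$, the field $X$ thus has the law of $X'+\beta*Z$, where $Z$ is a standard white noise on $\Lambda_{2R}$ and $X'$ is independent of $Z$.

Convolution by $\beta$ maps $\mathbb R^{\Lambda_{2R}}$ onto $\mathbb R^{\Lambda_{3R}}$, because its adjoint is injective. Using a linear right inverse, we may write $X'=\beta*X''$ with $X''$ independent of $Z$. For $t\in\Lambda_{5R}$ and $v\in\mathbb R^{B_{2R}}$, this representation gives

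$$(H(X)v)_t=\sum_{k\in B_{3R}}(v*\beta)_k\,(X''+Z)_{t+k}.$$

We apply Proposition 3.3 conditionally on $X''$, with $I=\Lambda_{5R}$, $r=3R$ and $\varepsilon=1/2$. Under (H), this cube is large enough and has at least $N/2$ sites. So, with probability at least $1-\alpha/4$,

$$\|H(X)v\|^2\ge\frac N4\int|\mathcal Fv|^2\psi^2\qquad\text{for all }v .$$

On this event, $H$ has rank $D$ and $\|K\|\le4\max\psi^{-2}/N$. The Cauchy–Schwarz inequality gives $v_k^2\le\int|\mathcal Fv|^2\psi^2\cdot\int\psi^{-2}$, whence

$$K[k,k]=\sup_{v\ne0}\frac{v_k^2}{\|Hv\|^2}\le\frac4N\int\psi^{-2}.$$

The upper bounds now follow from Lemma 7.3.

*Lower bound.* Let $\mu$ be the largest eigenvalue of $Q_{B_R}$, and let $u$ be a unit eigenvector for $\mu$. Let $\omega_0$ maximize $g$. Testing $Q_{B_R}$ on $(e^{ik\cdot\omega_0})_{k\in B_R}$ gives $\mu\ge(F_{2R+1}*g)(\omega_0)$. By Bernstein's inequality for trigonometric polynomials, $g(\omega)\ge\rho q_0/2$ when $\|\omega-\omega_0\|_\infty\le1/(2dR)$. The lower bound on the Fejér kernel then yields $\mu\ge\rho q_0/L$.

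The filter $v=q*u$ is supported in $B_{2R}$, and $\|v\|\ge\|Q_{B_R}u\|=\mu$. We have $(Hv)_t=\sum_ju_j\zeta_{t+j}$, where $\zeta$ is the restriction of $Q_\Lambda X$ to $\Lambda_R$. Whatever the boundary values, $\zeta$ has law $\mathcal N(0,Q_{\Lambda_R})$. Hence $Hv$ is a centered Gaussian vector with $\mathbb E\|Hv\|^2=N\mu$. Its covariance has norm at most $\|u\|_1^2\rho q_0\le LD\mu$.

By Gaussian concentration and (H), with probability at least $1-\alpha/4$,

$$\|Hv\|\le\sqrt{N\mu}+\sqrt{2LD\mu\log(4/\alpha)}\le2\sqrt{N\mu}.$$

On both events, $\|K\|\ge\|v\|^2/\|Hv\|^2\ge\mu/(4N)$. ∎

### 7.4 Proofs of Theorems 3.1 and 3.2

The next inequality uses the precision matrix only through an upper bound.

**Lemma 7.5.** *Let $\xi\in\mathbb R^n$ have a density proportional to $e^{-U}$, where $U$ is a quadratic polynomial with positive definite Hessian $Q$. Let $O$ be open, and let $a:O\to\mathbb R^n$ be of class $C^1$, with Jacobian matrix $J$. Suppose that $a$ is $b$-Lipschitz on $O$ and that $a^*Qa+\|J\|_F^2\le V$ on $O$, where $b,V>0$. Then, for all $z>0$,*

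$$\mathbb P\Big(\xi\in O,\ \ |\operatorname{tr}J-\langle\nabla U,a\rangle|(\xi)>2\sqrt{Vz}+2bz\Big)\le2e^{-z}.$$

*Proof.* For $|\lambda|\le1/(2b)$, the map $\Psi(x)=x+\lambda a(x)$ is injective on $O$. Since $|\operatorname{tr}J^j|\le\|J\|_F^2\|J\|^{j-2}$ for $j\ge2$, the power series of the logarithm gives

$$\log\det(\mathrm{Id}+\lambda J)\ge\lambda\operatorname{tr}J-\lambda^2\|J\|_F^2 .$$

By the change of variables formula,

$$\begin{aligned}1\ge\mathbb P(\xi\in\Psi(O))&=\mathbb E\Big[\mathbf 1_O\,\det(\mathrm{Id}+\lambda J)\,e^{-\lambda\langle\nabla U,a\rangle-\lambda^2a^*Qa/2}\Big]\\&\ge e^{-\lambda^2V}\,\mathbb E\Big[\mathbf 1_O\,e^{\lambda(\operatorname{tr}J-\langle\nabla U,a\rangle)}\Big].\end{aligned}$$

We conclude by Markov's inequality, with $\lambda=\pm\min\{\sqrt{z/V},1/(2b)\}$. ∎

*Proof of Theorem 3.1.* Condition on the coordinates of $X$ outside $\Lambda_{2R}$, and let $\xi$ be the remaining coordinates. We apply Lemma 7.5 to $a^k$, on the corresponding section of the open set of Lemma 7.4. Here $\nabla U=Hq$, so that

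$$\langle\nabla U,a^k\rangle=q^*H^*HKe_k=q_k,\qquad\operatorname{tr}J=\widehat q_k .$$

By (12) and the bound $\|Q_{\Lambda_{2R}}\|\le\rho q_0$, we may take

$$V=\frac{Lq_0^2\rho}{N},\qquad b=\frac{Lq_0\sqrt{D\rho}}{N}.$$

Let $z=\log(4D/\alpha)\le2\ell$. Under (H), $bz\le Lq_0\sqrt{\rho\ell/N}$. We take a union bound over $k$ and combine it with Lemma 7.4. With probability at least $1-\alpha$, the conclusions of that lemma hold and

$$\max_{k\in B_R}|\widehat q_k-q_k|\le Lq_0\sqrt{\rho\ell/N}.$$

The constant here does not depend on $L_0$. By (2), $\rho\le D$, so $\rho\ell/N\le1/L_0$. For $L_0$ large enough, it follows that $|\widehat q_0-q_0|\le q_0/2$. Since $|\theta_k|\le1$, we get

$$\|\widehat\theta-\theta\|_\infty\le\frac4{q_0}\max_{k\in B_R}|\widehat q_k-q_k|.$$

The bounds on $\widehat\rho$ follow from those on $\|K\|$ and $\widehat q_0$. ∎

*Proof of Theorem 3.2.* On the event of Theorem 3.1, we have $\|\widehat\theta-\theta\|_\infty\le\widehat t/2$ and $3\widehat t/2\le\kappa_N$.

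If $k\in\widehat m$, then $|\theta_k|>\widehat t/2\ge|\widetilde\theta_k-\theta_k|$. If $k\notin\widehat m$, then $|\widetilde\theta_k-\theta_k|=|\theta_k|\le3\widehat t/2$. This proves (4).

In both cases, $|\widetilde\theta_k-\theta_k|\le\min(|\theta_k|,\kappa_N)$. Summing the squares gives (5). The last assertion follows from (4) and (2). ∎

### 7.5 Proof of Theorem 4.1

We perturb the symbol only near a high and narrow peak, where few frequencies carry information.

*Construction.* Let $n=\lfloor(\bar\rho/3)^{1/d}/4\rfloor$. For $L_2$ large, $n\ge1$ and $\bar\rho/L\le3(4n)^d\le\bar\rho$. Put $F=F_n$ and $h=F^2/n^d$, so that $h\le F$. By (9) and Hölder's inequality,

$$\int h\ge(2/3)^d,\qquad\int h^2\ge n^{-2d}\Big(\int F^2\Big)^3\ge n^d/L .$$

Let $\mathcal K=4n\cdot\{1,\dots,\lfloor R/(4n)\rfloor-1\}^d$. This set has at least $(R/(8n))^d$ elements. For $\mathcal U\subset\mathcal K$ of cardinality $M$ and $0<\varepsilon\le1/(4M)$, define

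$$g_\emptyset=1+F,\qquad g_{\mathcal U}=g_\emptyset+2\varepsilon h\,\chi_{\mathcal U},\qquad\chi_{\mathcal U}(\omega)=\sum_{k\in\mathcal U}\cos(k\cdot\omega).$$

Then $|g_{\mathcal U}-g_\emptyset|\le F/2$, so $g_{\mathcal U}>0$. The Fourier coefficients of $g_{\mathcal U}$ are supported in the boxes $B_{n-1}$ and $\pm k+B_{2n-2}$, $k\in\mathcal U$. These boxes are disjoint and lie in $B_R$. Hence

$$q_0=2,\qquad\rho\le\bar\rho,\qquad\operatorname{Card}m(\theta)\le3M(4n)^d,\qquad|\theta_k|\ge\frac\varepsilon2\Big(\frac23\Big)^d\quad(k\in\mathcal U).$$

*Kullback–Leibler divergence.* Write $1/g_{\mathcal U}=(1+u)/g_\emptyset$. Then $u\ge-1/3$ and $|u|\le4\varepsilon h|\chi_{\mathcal U}|/g_\emptyset$.

Let $(\phi_t)_{t\in\Lambda}$ be an orthonormal basis of the span of $(e^{it\cdot\omega})_{t\in\Lambda}$ in $L^2(1/g_\emptyset)$. Let $E$ be the compression to this space of the multiplication by $u$. The divergence $\mathrm{KL}(\mathbb P_{\mathcal U},\mathbb P_\emptyset)$ is the sum of $[e-\log(1+e)]/2$ over the eigenvalues $e$ of $E$. These are at least $-1/3$, so

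$$\mathrm{KL}(\mathbb P_{\mathcal U},\mathbb P_\emptyset)\le\frac12\|E\|_F^2\le\frac12\int\frac{u^2}{g_\emptyset}\sum_t|\phi_t|^2 .$$

The sum $\sum_t|\phi_t(\omega)|^2$ is the Hermitian form of the inverse covariance matrix of $\mathbb P_\emptyset$, evaluated at $(e^{it\cdot\omega})_{t\in\Lambda}$. It is therefore at most $p^d\max g_\emptyset\le2n^dp^d$. Also, $u^2/g_\emptyset\le16\varepsilon^2n^{-2d}F\chi_{\mathcal U}^2$, and $\int F\chi_{\mathcal U}^2=M/2$ by the spacing of $\mathcal K$. We conclude that

$$\mathrm{KL}(\mathbb P_{\mathcal U},\mathbb P_\emptyset)\le8\varepsilon^2Mp^d/n^d. \tag{14}$$

We use Fano's lemma in the following form. Suppose that $n'\ge16$ laws all have divergence at most $(\log n')/4$ from a common law. Then any rule for identifying the true law fails with probability at least $1/2$ under one of them.

*Proof of (a).* Take $M=1$ and

$$\varepsilon^2=\min\Big\{\frac1{16},\ \frac{n^d\log\operatorname{Card}(\mathcal K)}{32\,p^d}\Big\}.$$

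For $L_2$ large, $\operatorname{Card}(\mathcal K)\ge16$, $\log\operatorname{Card}(\mathcal K)\ge\frac12\log(R^d/\bar\rho)$, and $|\theta_k|\ge\kappa$ for $k\in\mathcal U$. A successful $\check m$ satisfies $\check m\cap\mathcal K=\mathcal U$, so the first claim follows from (14) and Fano's lemma. If $\|\check\theta-\theta\|_\infty<\kappa/2$, then thresholding $\check\theta$ at $\kappa/2$ is successful. This gives the second claim.

*Proof of (b).* Take $M=\lfloor s/(3(4n)^d)\rfloor\ge1$. Then $Mn^d\ge s/L$ and $\operatorname{Card}(\mathcal K)/M\ge R^d/(2^ds)$. The Varshamov–Gilbert lemma for sparse vectors [14, Lemma 4.10] provides a family of $M$-subsets of $\mathcal K$ whose pairwise symmetric differences have at least $M/2$ elements, and whose log-cardinality is at least $M\log(R^d/s)/L$.

Choose $\varepsilon^2=n^d\log(R^d/s)/(Lp^d)$ with $L$ large. The assumption on $p$ ensures that $\varepsilon\le1/(4M)$, and (14) allows us to apply Fano's lemma when $L_2$ is large. Two distinct members of the family satisfy

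$$\|\theta_{\mathcal U}-\theta_{\mathcal U'}\|^2=\frac{\varepsilon^2}{2}\operatorname{Card}(\mathcal U\triangle\mathcal U')\int h^2\ge\frac{\bar\rho\,s\log(R^d/s)}{L\,p^d}.$$

Applying Fano's lemma to the member closest to $\check\theta$ proves (b). ∎

### 7.6 Proof of Theorem 5.1

Multiplying $Y$ by $\sqrt\Gamma$ divides $q$ and $T$ by $\Gamma$. We may therefore assume that $\Gamma=1$ and $\tau^2=\nu$. All matrices are evaluated at $Y$, and $I=\Lambda_{2R}$.

*Step 1: a bound on $K$.* Given the boundary values of $X$, the covariance of $Y$ on $\Lambda_R$ dominates $(1+\nu)\mathrm{Id}$. On that set, $Y$ is thus distributed as the sum of a white noise of variance $1+\nu$ and an independent vector.

We apply Proposition 3.3 to the cube $\Lambda_{3R}$, with $r=2R$ and $\varepsilon=1/(4+4\nu)$. For $L_0(\nu)$ large, this cube has at least $(1-\varepsilon)N$ sites. Since $(1-2\varepsilon)(1+\nu)=\nu+1/2$, with probability at least $1-\alpha/2$ the matrix $H$ has rank $D$ and

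$$N\|K\|<\frac1{\nu+1/2}. \tag{15}$$

*Step 2: a bound on $T$.* Let $u$ and $v$ be unit vectors. By (11),

$$u^*Tv-Nu^*Kv=-\operatorname{tr}[PS(Ku)S(v)^*]-\operatorname{tr}[AS'(Au)S(v)^*].$$

Lemma 7.1 with $C=K$ gives $\|PS(Ku)\|_F^2\le(D+\operatorname{Card}\partial I)\|K\|^2$. By (8), $\|AS'(Au)\|_F^2\le D\|K\|^2$ and $\|S(v)\|_F^2=N$. Hence

$$\|T\|\le N\|K\|\Big(1+2\sqrt{(D+\operatorname{Card}\partial I)/N}\Big).$$

The square root can be made arbitrarily small by increasing $L_0(\nu)$. On the event (15), we thus obtain

$$\tau^2\|T\|\le1-\frac1{4\nu+2}. \tag{16}$$

*Step 3: the true kernel is feasible.* Condition on $X$ outside $I$. We apply Lemma 7.5 to $\xi=(X_I,Z)$, on the open set $\{Y\in O(2/N,2/N)\}$, which contains the event (15). The vector field is

$$a(\xi)=\big(a^k(Y),\ \tau S(q)^*a^k(Y)\big).$$

Here $\nabla U=(H(X)q,\,Z)$, and the Hessian of $U$ has norm at most one. Therefore

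$$\langle\nabla U,a\rangle=\langle H(Y)q,a^k(Y)\rangle=q_k .$$

The Jacobian matrix of $a$ is

$$\begin{pmatrix}\mathrm{Id}\\ \tau S(q)^*\end{pmatrix}J_{e_k}\begin{pmatrix}S(e_0)^*&\tau\,\mathrm{Id}\end{pmatrix}.$$

By (11), its trace is $T[k,0]+\tau^2(Tq)_k$. Both outer factors have norm at most $\sqrt{1+\nu}$. By (12), we may take $V=L(\nu)/N$ and $b=L(\nu)\sqrt D/N$.

Take $z=\log(4D/\alpha)$ and a union bound over $k\in B_{2R}$. For a suitable $L_1(\nu)$, with probability at least $1-\alpha$, inequality (16) holds and

$$\|(\mathrm{Id}-\tau^2T)q-Te_0\|_\infty\le\eta .$$

*Step 4: conclusion.* On this event, put $v=\widetilde q-q$. We have $\|\widetilde q\|_1\le\|q\|_1$, and $q$ has at most $s+1$ nonzero entries. It follows that $\|v\|_1\le2\sqrt{s+1}\,\|v\|$. By (16) and the feasibility of both vectors,

$$\frac{\|v\|^2}{4\nu+2}\le v^*(\mathrm{Id}-\tau^2T)v\le2\eta\|v\|_1\le4\eta\sqrt{s+1}\,\|v\| .$$

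This proves the theorem. ∎

## References

[1] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.

[2] K. N. Berk. Consistent autoregressive spectral estimates. *Ann. Statist.* 2, 1974.

[3] J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 1975.

[4] J. Besag and C. Kooperberg. On conditional and intrinsic autoregressions. *Biometrika* 82, 1995.

[5] R. J. Bhansali. Autoregressive and window estimates of the inverse correlation function. *Biometrika* 67, 1980.

[6] E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35, 2007.

[7] I. Csiszár and Z. Talata. Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* 34, 2006.

[8] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

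[9] X. Guyon and J.-F. Yao. On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multivariate Anal.* 70, 1999.

[10] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 1979.

[11] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 2005.

[12] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 2009.

[13] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.

[14] P. Massart. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer, 2007.

[15] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 2006.

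[16] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[17] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

[18] Z. Ren, T. Sun, C.-H. Zhang and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 2015.

[19] A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

[20] E. Shen, T. Wu, M. Majid and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.

[21] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[22] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

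[23] V. Tirukkonda and G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559, 2026.

[24] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[25] N. Verzelen. Adaptive estimation of stationary Gaussian fields. *Ann. Statist.* 38, 2010.

[26] N. Verzelen. Data-driven neighborhood selection of a Gaussian field. INRIA Research Report 6798, arXiv:0901.2213, 2009.

[27] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 1973.
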